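# A Short Proof of the Limit Theorems for the Nearest Neighbor Kernel Density Estimator under Left Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zamini, Fakoor and Sarmad stated strong consistency and asymptotic normality for a $k$-nearest neighbor kernel density estimator from left-truncated data. This paper gives short, direct proofs that use no earlier limit theorem for density or product-limit estimators. Their setting is retained: the kernel is bounded, unimodal and compactly supported, the support of the truncation variable starts strictly before that of the variable of interest, and estimation is on an interior interval where both densities are continuous and the observed density is positive. Let $k\uparrow\infty$ and $k/n\to0$. Uniform strong consistency for $k/\log n\to\infty$ follows from a Riemann sum. Under their local smoothness condition, a ratio identity gives the normal limit, with a truncation-free variance and an explicit centering term. This term tends to zero if $k=o(n^{2/3})$, a rate that is automatic when the smoothness condition holds throughout an interval on which the observed density is not constant. An example shows that the term cannot always be omitted otherwise.

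**Keywords:** Central limit theorem; Left truncation; Lynden-Bell estimator; Nearest neighbor; Uniform consistency.

## Introduction

Let $Y$ be a variable of interest and $T$ an independent truncation variable, with distribution functions (d.f.) $F$ and $G$ and densities $f$ and $g$. Under random left truncation, a pair is recorded only on the event $Y\ge T$, whose probability is denoted by $\beta$. The data $(Y_1,T_1),\dots,(Y_n,T_n)$ are thus independent draws from the law of $(Y,T)$ given $Y\ge T$. All probability statements below refer to this law, with $n\to\infty$.

Write $a_W$ and $b_W$ for the endpoints of the support of a d.f. $W$, and put $\bar W=1-W$. As in [19], it is assumed throughout that $a_G<a_F$ and $b_G\le b_F$. In particular, $a_F$ is finite and $\beta\ge G(a_F)>0$. Let $F^*$ and $G^*$ be the d.f.'s of $Y_1$ and $T_1$, with empirical versions $F_n^*$ and $G_n^*$. The density $f^*$ of $F^*$ and the probability $C(x)=P(T_1\le x\le Y_1)$ are

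$$f^*=\frac{fG}{\beta},\qquad C=G^*-F^*=\frac{G\bar F}{\beta}. \tag{1}$$

With $C_n(x)=G_n^*(x)-F_n^*(x-)$, the estimator of Lynden-Bell [7], studied by Woodroofe [18], is given by

$$\bar F_n(x)=\prod_{i:\,Y_i\le x}\Big(1-\frac{1}{nC_n(Y_i)}\Big). \tag{2}$$

For complete data, nearest neighbor density estimation goes back to Loftsgaarden and Quesenberry [6]. Devroye and Wagner [2] proved its strong uniform consistency. The kernel version was analyzed by Moore and Yackel [11, 12] and by Mack and Rosenblatt [8]. Later limit theorems for nearest neighbor statistics use a Taylor expansion in the bandwidth (Henry et al. [5]) or a functional central limit theorem (Portier [15]). Mielniczuk [10] treated censored data and found a censoring-free variance.

Following his approach, Zamini, Fakoor and Sarmad [19] introduced the estimator

$$f_n(y)=\frac1{R_n(y)}\int K\Big(\frac{y-x}{R_n(y)}\Big)\,dF_n(x), \tag{3}$$

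where $R_n(y)$ is the $k$th smallest of the distances $|Y_i-y|$ and $k=k(n)$. Theirs is the only earlier analysis of (3) known to us. It reduces (3) to a complete-data estimator by means of the law of the iterated logarithm and results of Stute [17] and Zhou and Yip [20]. The conclusions are then imported from the density estimation theorems in [2, 11, 12, 14, 16].

The present proof uses none of these results. It has three steps.

1. The mass of $F_n$ at $Y_i$ is $\beta/(nG(Y_i))$, up to a relative error controlled by two Kolmogorov distances.
2. On a grid finer than $R_n(y)$, the ratio $f_n(y)/f(y)$ is essentially a Riemann sum for $\int K=1$. This gives consistency.
3. After division by its own smoothed target, $f_n(y)$ is a sum of $k$ bounded terms divided by $n$ times a uniform order statistic. All but one of the terms are conditionally independent with mean exactly one. This gives the normal limit.

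The individual devices are classical. Conditioning on the nearest neighbor radius is used in [8], and the complete-data limit law is due to [11]. For the inverse-probability form of $F_n$, see He and Yang [4]. Moreira and de Uña-Álvarez [13] pass to the true weights for fixed bandwidths under double truncation. The logarithmic expansion of a product-limit estimator is as in Breslow and Crowley [1], and step-function approximation of a kernel appears in [3]. The contribution here is their combination into a short proof, together with the exact range of validity of the normal limit stated in [19].

The assumptions are those of [19], with the same numbering.

### Assumptions

**A1:** $F$ is continuous, with density $f$.

**A2:** $G$ is continuous, with density $g$, and $T$ is independent of $Y$.

**A3:** (i) $K$ is bounded, vanishes outside $[-1,1]$, and has integral one. (ii) $K(cu)\ge K(u)$ for all $u$ and $0\le c\le1$.

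**A4:** For some $\varepsilon>0$, the interval $J=[a-\varepsilon,b+\varepsilon]$ lies in $(a_F,b_F)$. On $J$, the function $fG$ is continuous and positive, and $g$ is continuous.

**A5:** (i) $k\uparrow\infty$ and $k/n\to0$. (ii) $k/\log n\to\infty$. (iii) $k/\log\log n\to\infty$. (iv) $\sum_n e^{-ck(n)}<\infty$ for every $c>0$.

By A3, $K$ is nonnegative and monotone on each side of $0$, so its total variation is $2K(0)$. By A4, the functions $f$, $f^*$ and $G$ are uniformly continuous and bounded away from zero on $J$, and $1/G$ is Lipschitz there.

The theorems are stated next. An application to length-biased sampling follows, and all proofs are collected in the Appendix.

## Results

### 1.1. Strong consistency

**Theorem 1.** *If A1–A4 and A5(i), (iv) hold, then $f_n(y)\to f(y)$ a.s. for each $y\in[a,b]$.*

**Theorem 2.** *If A1–A4 and A5(i), (ii) hold, then*

$$\sup_{a\le y\le b}|f_n(y)-f(y)|\to0\quad a.s.$$

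These are Theorems 1 and 2 of [19], except that A5(iii) is not needed in the first.

### 1.2. Asymptotic normality

The remaining assumption of [19] concerns a point $x$.

**A6:** $\sqrt k\,\big(f^*(x_n)-f^*(x)\big)\to0$ whenever $x_n-x=O(k/n)$.

Only nonrandom sequences $x_n$ are used here. Put $\omega_x(r)=\sup_{|z-x|\le r}|f^*(z)-f^*(x)|$. Choosing $x_n$ nearly to attain the supremum shows that A6 at $x$ implies

$$\sqrt k\,\omega_x(Mk/n)\to0\quad\text{for every }M>0. \tag{4}$$

The range of $x$ is not specified in [19], so the next theorem starts from the weakest reading, in which A6 is required only at the point of estimation. Define

$$\sigma^2(y)=2f^2(y)\int K^2,\qquad h_n=\frac{k}{2nf^*(y)},\qquad \mu_n=\sqrt k\,f(y)\int K(u)\Big(\frac{G(y)}{G(y-h_nu)}-1\Big)du .$$

**Theorem 3.** *Let A1–A4 and A5(i) hold, let $y\in[a,b]$, and let A6 hold at $y$. Then*

$$\sqrt k\,\big(f_n(y)-f(y)\big)-\mu_n\xrightarrow{D}N\big(0,\sigma^2(y)\big). \tag{5}$$

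*Consequently,*

$$\sqrt k\,\big(f_n(y)-f(y)\big)\xrightarrow{D}N\big(0,\sigma^2(y)\big) \tag{6}$$

*holds if and only if $\mu_n\to0$. It holds in each of the following cases:*

*(a) $k=o(n^{2/3})$;*

*(b) A6 holds at every point of some interval on which $f^*$ is not constant. This includes the case in which A6 holds at every real $x$.*

**Remark 1.** Theorem 3 of [19] asserts (6). If A6 is read as holding for every $x$, case (b) proves that theorem as printed, without A5(ii). If A6 is read as holding on $[a,b]$, case (b) proves it unless $f^*$ is constant on $[a,b]$. In that exceptional case the printed statement can be false, as the Application shows. Under every reading, Theorem 3 yields (6) whenever (6) is true.

**Remark 2.** The proof in [19] multiplies a remainder $O(k/n)$ by $\sqrt k$, so it tacitly uses the rate in (a). That rate is mentioned there only as part of a sufficient condition for A6.

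**Corollary 1.** *Under the assumptions of Theorem 3, if $\mu_n\to0$, then the interval with endpoints*

$$f_n(y)\Big(1\pm z_{1-\alpha/2}\sqrt{\tfrac2k\textstyle\int K^2}\Big)$$

*covers $f(y)$ with probability tending to $1-\alpha$. Here $z_{1-\alpha/2}$ is the standard normal quantile.*

*Proof.* By (6), $f_n(y)\to f(y)>0$ in probability. Apply Slutsky's theorem. ∎

## Application

The following length-biased model shows that $\mu_n$ cannot be removed from (5). Let $T$ be uniform on $[0,2]$, and let $f(x)=1/(x\log2)$ on $[1,2]$. Then $\beta=1/(2\log 2)$ and $f^*=1$ on $[1,2]$. Take

$$[a,b]=[5/4,\,7/4],\qquad \varepsilon=1/8,\qquad K=\tfrac12\mathbf 1_{[-1,1]},\qquad k=\lceil n^{9/10}\rceil .$$

We have $a_G<a_F$ and $b_G=b_F$. Assumptions A1–A4 and all parts of A5 are satisfied, and A6 holds at every point of $(1,2)$. However, $h_n=k/(2n)$, and for $y\in[a,b]$,

$$\mu_n=\frac{\sqrt k\,f(y)}2\int_{-1}^1\Big(\frac{y}{y-h_nu}-1\Big)du\sim\frac{\sqrt k\,f(y)\,h_n^2}{3y^2}\sim\frac{f(y)}{12y^2}\,n^{1/4}.$$

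By (5), $\sqrt k\,(f_n(y)-f(y))\to\infty$ in probability, so (6) fails. The reason is that A6 controls the variation of $f^*$, whereas the bias is governed by $f=\beta f^*/G$.

## Conclusion

Under the assumptions of [19], the limit theory of (3) follows from one deterministic bound on the Lynden-Bell weights and elementary arguments for independent variables. The two consistency theorems hold as stated. The normal limit holds as stated exactly when $\mu_n\to0$, which includes cases (a) and (b) of Theorem 3. In the remaining cases it holds after subtracting $\mu_n$.

## Appendix

Besides the Borel–Cantelli lemma, Slutsky's theorem and the continuity theorem for characteristic functions, three standard facts are used.

* The Dvoretzky–Kiefer–Wolfowitz inequality [9]: the supremum distance between a d.f. and its empirical version from $n$ independent observations exceeds $t$ with probability at most $2e^{-2nt^2}$.
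* Chernoff's bound: a binomial variable $S$ with mean $\lambda$ satisfies $P(|S-\lambda|>\eta\lambda)\le2e^{-\eta^2\lambda/3}$ for $0<\eta<1$.
* A standardized binomial variable converges in law to $N(0,1)$ if its variance tends to infinity.

Put

$$\Delta_n=\sup|F_n^*-F^*|+\sup|G_n^*-G^*|+\frac1n .$$

By the first fact,

$$\Delta_n\to0\ \text{ a.s.},\qquad \Delta_n=O_P(n^{-1/2}). \tag{7}$$

We discard the null event on which there are ties or some $Y_i<a_F$. Distribution functions are identified with the corresponding measures.

**Lemma 1.** *Under A1, A2 and A4, there is a constant $\delta>0$ such that, whenever $\Delta_n\le\delta$,*

$$F_n\{Y_i\}=\big(1+O(\Delta_n)\big)\frac{\beta}{nG(Y_i)}\qquad\text{for all }Y_i\le b+\varepsilon .$$

*The implied constant is nonrandom and does not depend on $i$ or $n$.*

*Proof.* On $L=[a_F,b+\varepsilon]$ we have $C\ge\gamma:=G(a_F)\bar F(b+\varepsilon)/\beta>0$ and $|C_n-C|\le\Delta_n$. Take $\delta=\gamma/4$. Then on $L$ we have $1/(nC_n)\le1/2$ and $1/C_n=1/C+O(\Delta_n)$. Since $-\log(1-t)=t+O(t^2)$ for $0\le t\le1/2$, formula (2) gives, uniformly in $x\in L$,

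$$-\log\bar F_n(x-)=\int_{[a_F,x)}\frac{dF_n^*}{C}+O(\Delta_n).$$

On $L$, the function $1/C=\beta/(G\bar F)$ is a product of bounded, continuous, monotone functions, so it has bounded variation. Integration by parts therefore replaces $F_n^*$ by $F^*$ at a cost of $O(\Delta_n)$. By (1), $dF^*/C=dF/\bar F$, so the resulting integral is $-\log\bar F(x)$. Hence $\bar F_n(x-)=(1+O(\Delta_n))\bar F(x)$, and

$$nF_n\{Y_i\}=\frac{\bar F_n(Y_i-)}{C_n(Y_i)}=\big(1+O(\Delta_n)\big)\frac{\bar F(Y_i)}{C(Y_i)}=\big(1+O(\Delta_n)\big)\frac{\beta}{G(Y_i)}.\qquad∎$$

For a given $y\in[a,b]$, write $R=R_n(y)$ and

$$H(r)=F^*(y+r)-F^*(y-r),\qquad m(r)=\int K(u)f(y-ru)\,du,\qquad B_n=\frac{nH(R)-k}{\sqrt k}.$$

**Lemma 2.** *Under A1–A4 and A5(i), we have $B_n\xrightarrow{D}N(0,1)$, $R/h_n\to1$ in probability, and*

$$\sqrt k\,\big(f_n(y)-m(R)\big)\xrightarrow{D}N\big(0,\sigma^2(y)\big).$$

*Proof.* The distances $|Y_i-y|$ have the continuous d.f. $H$, so $H(R)$ is the $k$th smallest of $n$ independent uniform variables. With $p=(k+s\sqrt k)/n$,

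$$P(B_n\le s)=P\big(\mathrm{Bin}(n,p)\ge k\big)\to\Phi(s),$$

where $\Phi$ is the standard normal d.f. In particular, $nH(R)/k\to1$ in probability. As $H$ is nondecreasing and $H(r)\sim2rf^*(y)$ for $r\to0$, it follows that $R\to0$ and $R/h_n\to1$ in probability.

Let $X_1,\dots,X_{k-1}$ be the observations in $(y-R,y+R)$, listed in the order of their original indices, and let $X_k$ be the observation at distance $R$. Given $R=r$, the variables $X_1,\dots,X_{k-1}$ are independent with density $f^*/H(r)$ on $(y-r,y+r)$. Indeed, once their indices and the values of all other observations are fixed, the only constraint is that each of them lies in this interval.

If $R\le\varepsilon$, define

$$\zeta_j=\frac{H(R)}{R\,m(R)}\,K\Big(\frac{y-X_j}{R}\Big)\frac{\beta}{G(X_j)},\qquad 1\le j\le k,$$

and otherwise put $\zeta_j=1$. By A3 and A4, these variables are bounded by a constant independent of $n$. Since $K\ge0$, Lemma 1 gives, on the event $\{R\le\varepsilon,\ \Delta_n\le\delta\}$, whose probability tends to one,

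$$f_n(y)=\big(1+O(\Delta_n)\big)\,m(R)\,Q_n,\qquad Q_n=\frac{\zeta_1+\dots+\zeta_k}{nH(R)}. \tag{8}$$

Because $\beta/G=f/f^*$ on $J$, the substitution $x=y-ru$ gives $E(\zeta_1\mid R)=1$ and

$$E(\zeta_1^2\mid R=r)=\frac{H(r)}{r\,m(r)^2}\int K^2(u)\,\frac{f^2(y-ru)}{f^*(y-ru)}\,du\ \longrightarrow\ 2\int K^2\qquad(r\to0).$$

This is where the truncation cancels. Thus $v_n:=\mathrm{Var}(\zeta_1\mid R)$ tends in probability to $v:=2\int K^2-1$. For $A_n=k^{-1/2}\sum_{j<k}(\zeta_j-1)$ and fixed $t$, boundedness of the $\zeta_j$ gives

$$E(e^{itA_n}\mid R)=\Big(1-\frac{t^2v_n}{2k}+O(k^{-3/2})\Big)^{k-1}\to e^{-t^2v/2}$$

in probability, and hence in $L^1$. Since $B_n$ is a function of $R$,

$$Ee^{it(A_n-B_n)}=e^{-t^2v/2}\,Ee^{-itB_n}+o(1)\to e^{-t^2(v+1)/2}.$$

Therefore

$$\sqrt k\,(Q_n-1)=\frac{k}{nH(R)}\Big(A_n-B_n+\frac{\zeta_k-1}{\sqrt k}\Big)\xrightarrow{D}N\Big(0,\,2\int K^2\Big).$$

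Finally, $m(R)\to f(y)$ in probability, and $\sqrt k\,\Delta_n=O_P(\sqrt{k/n})=o_P(1)$ by (7). The result follows from (8). ∎

The last lemma adapts the usual proof that a continuous function with a vanishing one-sided derivative is constant.

**Lemma 3.** *Assume A5(i). If A6 holds at every point of $[s,t]$ and $f^*(s)\ne f^*(t)$, then $k=o(n^{2/3})$.*

*Proof.* By (4), $f^*$ is continuous on $[s,t]$. Choose a sign in $\phi=\pm f^*$ and a number $c>0$ such that $\phi(t)-ct>\phi(s)-cs$. Then $\phi(x)-cx$ attains its maximum over $[s,t]$ at some $x_0>s$. For large $n$, it follows that

$$\sqrt k\,\big(\phi(x_0)-\phi(x_0-k/n)\big)\ge c\,k^{3/2}/n .$$

The left side tends to zero by A6 at $x_0$. ∎

**Proof of Theorem 1.** Since $k$ is nondecreasing, $ne^{-ck(n)}\le\sum_{j\ge1}e^{-ck(j)}<\infty$ for every $c>0$. Hence $\liminf k/\log n\ge1/c$ for every $c>0$, which is A5(ii). The claim is therefore contained in Theorem 2. ∎

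**Proof of Theorem 2.** Put $\ell=\sqrt{k\log n}/n$, so that

$$\ell\to0,\qquad n\ell/\log n\to\infty,\qquad n\ell/k\to0 .$$

Call an interval $[j\ell,(j+1)\ell)$, $j\in\mathbb Z$, a *cell* if it lies in $J$. For large $n$ there are at most $n$ cells. The number of observations in each is binomial with mean at least $cn\ell$, where $c=\min_Jf^*$. By Chernoff's bound, for $0<\eta<1$,

$$P\Big(\max_{\text{cells }I}\Big|\frac{F_n^*(I)}{F^*(I)}-1\Big|>\eta\Big)\le2n\,e^{-c\eta^2n\ell/3},$$

and the right side is summable. Thus, almost surely, both this maximum and $\Delta_n$ tend to zero. Fix such an outcome. Uniform continuity and Lemma 1 give, uniformly over cells $I$ and points $x\in I$,

$$F_n^*(I)=(1+o(1))\,\ell f^*(x),\qquad F_n(I)=(1+o(1))\,\ell f(x). \tag{9}$$

All estimates below are uniform in $y\in[a,b]$.

For fixed $t>0$, the interval $[y-tk/n,\,y+tk/n]$ consists of $(1+o(1))\,2tk/(n\ell)$ cells and at most two parts of cells. By (9), it contains $(1+o(1))\,2tf^*(y)k$ observations. Taking $t_1=1/(4\max_Jf^*)$ and $t_2=1/c$, we obtain $t_1k/n\le R\le t_2k/n$ for large $n$. Hence $R\to0$ and $\ell/R\to0$.

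By (9), each cell that meets $[y-R,y+R]$ has $F_n$-mass $(1+o(1))\,\ell f(y)$. The map $x\mapsto(y-x)/R$ sends these cells to disjoint intervals $U$ of length $\ell/R$ that cover $[-1,1]$. Therefore

$$(1+o(1))\sum_U|U|\inf_UK\ \le\ \frac{f_n(y)}{f(y)}\ \le\ (1+o(1))\sum_U|U|\sup_UK .$$

The two sums enclose $\int K=1$. Since $K$ has total variation $2K(0)$, they differ by at most $2K(0)\ell/R\to0$. As $f$ is bounded on $[a,b]$, the theorem follows. ∎

**Proof of Theorem 3.** For $0\le r\le\varepsilon$, put

$$\psi(r)=f(y)\int K(u)\Big(\frac{G(y)}{G(y-ru)}-1\Big)du .$$

This function is Lipschitz, $\psi(0)=0$, and $\mu_n=\sqrt k\,\psi(h_n)$ for large $n$. Since $f=\beta f^*/G$ on $J$,

$$m(r)=f(y)+\psi(r)+O\big(\omega_y(r)\big),\qquad H(r)=2rf^*(y)\big(1+O(\omega_y(r))\big). \tag{10}$$

By Lemma 2, $P(R\le2h_n)\to1$, so (4) gives $\omega_y(R)=o_P(k^{-1/2})$. The second relation in (10), together with $nH(R)/k=1+B_n/\sqrt k$, then gives $R/h_n=1+O_P(k^{-1/2})$. By the first relation,

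$$\sqrt k\,\big(m(R)-f(y)\big)-\mu_n=\sqrt k\,\big(\psi(R)-\psi(h_n)\big)+o_P(1)=O_P(h_n)+o_P(1)=o_P(1).$$

Lemma 2 now yields (5).

If $\mu_n\to0$, then (6) follows. Conversely, if (5) and (6) both hold, tightness shows that $\mu_n$ is bounded. Any limit point $\mu$ satisfies $N(\mu,\sigma^2(y))=N(0,\sigma^2(y))$, so $\mu_n\to0$.

Since $\psi$ is Lipschitz, $\mu_n=O(k^{3/2}/n)$, which settles case (a). Case (b) reduces to (a) by Lemma 3. Its last assertion holds because a probability density cannot be constant on the whole line. ∎
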